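# Sparsifying Marriage and Roommate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the cost of counting stable matchings against their number $K$, and use this measure to compare the marriage and roommate problems. The main result is an unconditional randomized reduction. For every fixed $\varepsilon>0$, exact counting for a marriage instance with $n$ men reduces, in expected time $K^{\varepsilon}n^{O(1)}$, to counting the solutions of 3-CNF formulas of size $O(\log K)$. The same holds for solvable roommate instances with $2^wK$ in place of $K$, where $w$ is the width of the halved rotation POSET. The number of prohibited pairs plays no role.

We then use the recently reported refutation of the counting Exponential Time Hypothesis as a black box. It yields randomized $K^{\varepsilon}n^{O(1)}$-time algorithms for counting and sampling stable marriages. It also yields a randomized $O(2^{\varepsilon n})$-time reduction of every solvable roommate instance to a marriage instance, with a one-to-one correspondence between the stable matchings. The bound $K^{\varepsilon}n^{O(1)}$ does not extend to roommates unless $k$-Clique has randomized algorithms whose exponent is independent of $k$.

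## 1 Introduction

Gale and Shapley [12] introduced the stable marriage and stable roommates problems together, and their relation has been studied ever since. In both problems one stable matching, if there is any, can be found efficiently, and all $K$ of them can be listed in time $Kn^{O(1)}$ [13]. Questions about the whole set are harder. Counting is #P-complete already for marriage [15], and finding an egalitarian stable matching is NP-hard for roommates [11]. As far as we know, the published exact counting algorithms that avoid listing need a structural restriction, such as a rotation POSET of small pathwidth [7]. In terms of $n$ alone, listing takes simply exponential time [17, 18].

Gusfield and Irving [13] asked whether the roommate problem can be reduced to the marriage problem with a correspondence between the stable matchings. Iwama and Miyazaki [16], building on Dean and Munshi [9], double a roommate instance and halve the rotation POSET of the resulting marriage instance. The stable roommate matchings become the closed subsets of this half that contain no *prohibited pair*. They treat one prohibited pair, observe that their method grows exponentially with the number of such pairs, and propose this number as a measure of how much harder roommates are than marriage. Cheng and Rosenbaum [8] find optimal stable roommate matchings in time exponential in a closely related parameter.

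Our first goal is a method for counting whose cost is independent of the prohibited pairs. We prove a sparsification theorem (Theorem 9). Suppose that a POSET has $N$ elements, width $w$, and $K$ closed subsets with no prohibited pair. For every $\varepsilon>0$, counting these subsets reduces in expected time $(2^wK)^{\varepsilon}N^{O(1)}$ to counting the solutions of 3-CNF formulas of size $O_\varepsilon(w+\log K)$. For marriage we have $2^w\le K$, so the formulas have size $O_\varepsilon(\log K)$. The sparsification lemma of Impagliazzo, Paturi and Zane [14, 10] gives formulas of size linear in the number of variables. Ours have size linear in the logarithm of the number of solutions, which can be exponentially smaller.

This theorem uses no complexity assumption. It becomes an algorithm through the refutation of the counting Exponential Time Hypothesis (#ETH), reported in 2026 [20], which we use as a black box. Applying that refutation directly to the rotations would give $2^{o(n^2)}$, a worse bound than listing. Together with Theorem 9, it lets us count, sample and optimize over stable marriages in time $K^{\varepsilon}n^{O(1)}$ for every $\varepsilon>0$, provided that the costs are polynomially bounded (Corollary 10).

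Our second goal is the question of Gusfield and Irving. With the same black box, every solvable roommate instance has a one-to-one reduction to marriage in time $O(2^{\varepsilon n})$ (Corollary 11). On the other hand, roommates cannot be counted in time $K^{\varepsilon}n^{O(1)}$ for every $\varepsilon$ unless $k$-Clique can be solved with an exponent independent of $k$. This remains true if adaptive queries to marriage instances with $(Kn)^{O(1)}$ stable matchings are allowed (Theorem 12).

The proof borrows several known ideas. Lemma 3 uses high-degree branching, as in [19, 14]. The masses in Sec. 4.3 are a form of fractional cascading [5]. Decomposing a solution into connected groups of blocks resembles dynamic programming over twin-width contraction sequences [3]; see [2] for POSETs. The choice of a residue class in Theorem 8 is a shifting argument [1].

Sec. 2 gives definitions and the known results that we need. Sec. 3 rewrites closed subsets as assignments to ordered variables. Sec. 4, the main part, shrinks the domains of these variables. Sec. 5 derives the results above.

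## 2 Preliminaries

### 2.1 Problem Definitions

A *marriage instance* has $n$ men and $n$ women, each with a strict ranking of the other side. A *roommate instance* has an even number $n$ of persons, each with a strict ranking of all the others. A perfect matching is *stable* if no two persons prefer each other to their partners. We write $K(I)$ for the number of stable matchings of an instance $I$, and call $I$ *solvable* if $K(I)\ge1$. Each person may assign an integer cost to each possible partner. The cost of a matching is then the sum over all persons.

Logarithms are binary. Exponents written $O(1)$ are absolute constants. In particular they do not depend on $\varepsilon$, although multiplicative constants in running times may. We often use

$$\sum_{i\le h}\binom{M}{i}\le (eM/h)^h\qquad\text{for real }0<h\le M. \tag{1}$$

The hypothesis #ETH [10] asserts that counting the solutions of 3-CNF formulas takes exponential time. The algorithms announced in 2026 that refute ETH also refute #ETH; see [20, Sec. 6]. We use only the following form of this result, and we say so wherever we use it.

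**Fact A.** *For every $\delta>0$, the satisfying assignments of a 3-CNF formula with at most $m$ variables and $m$ clauses can be counted in time $O(2^{\delta m})$.*

### 2.2 Structure of Stable Matchings

A subset of a POSET is *closed* if it contains all predecessors of its elements. The *width* is the largest size of an antichain. By Dilworth's theorem, a POSET of width $w$ can be partitioned into $w$ chains, and such a partition can be found in polynomial time.

The stable matchings of a marriage instance correspond one-to-one to the closed subsets of its *rotation POSET*. This POSET has $O(n^2)$ elements and is computable in polynomial time. The cost of a matching is a constant plus a sum of rotation costs over the closed subset. Conversely, every finite POSET is the rotation POSET of an instance constructible in polynomial time. See [13, 15] for these facts. A marriage instance has $2^{O(n)}$ stable matchings [17].

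A *constrained POSET* is a POSET with a set of *prohibited pairs* $\{u,v\}$, where $u=v$ is allowed. A closed subset is *feasible* if it contains no prohibited pair.

For a roommate instance $I$, let $\widehat I$ be the marriage instance with a male and a female copy of each person, both using that person's list. Exchanging the sexes gives an order-reversing involution $R\mapsto\overline R$ on the rotation POSET $\widehat P$ of $\widehat I$. If $I$ is solvable, its stable matchings correspond one-to-one to the closed subsets of $\widehat P$ that contain exactly one rotation of each dual pair [16, Lemmas 1 and 2, Corollary 5]. The next lemma is the halving of [16], with a convenient choice of the half.

**Lemma 1.** *From a solvable roommate instance $I$ one can compute in polynomial time a constrained POSET $P$ whose feasible sets correspond one-to-one to the stable matchings of $I$. Costs are additive over the elements of $P$, up to a constant. The width $w$ of $P$ satisfies $2^wK(I)\le K(\widehat I)^2\le 2^{O(n)}$.*

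*Proof.* Find one stable matching of $I$, let $S_0\subseteq\widehat P$ be its closed subset, and put $P=\widehat P\setminus S_0$. Prohibit $\{R,R'\}$ if $\overline R\preceq R'$. For $D\subseteq P$ let
$$S=D\cup\{\overline R:R\in P\setminus D\}.$$
Every set with exactly one rotation of each dual pair has this form. If $S$ is closed, then $D$ is feasible.

Conversely, let $D$ be feasible. A predecessor of $R'\in D$ either lies in $P$, and hence in $D$, or is some $\overline R$ with $\{R,R'\}$ prohibited, and hence $R\notin D$. A predecessor of $\overline R$, where $R\in P\setminus D$, lies in $S_0$. So it is some $\overline{R'}$ with $R\preceq R'$, and $R'\notin D$. Thus $S$ is closed.

Charge the costs to the men of $\widehat I$, and give $R\in P$ the cost of $R$ minus that of $\overline R$. This proves additivity.

Different subsets of an antichain generate different closed subsets of $\widehat P$, so $2^w\le K(\widehat I)$. Also $K(I)\le K(\widehat I)$. Finally, appending the two copies of each person to the ends of each other's lists preserves the stable matchings of $\widehat I$, which are perfect. So the bound of [17] applies to $\widehat I$. □

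We call $P$ the *halved rotation POSET*.

## 3 Boxes

In this section and the next, fix a constrained POSET with $N$ elements and $K$ feasible sets. We normalize it in two steps. First prohibit $\{u',v'\}$ whenever $u\preceq u'$ and $v\preceq v'$ for a prohibited pair $\{u,v\}$. Then delete every $u$ for which $\{u,u\}$ is prohibited. The feasible sets do not change. An antichain is *free* if it contains no prohibited pair. Taking maximal elements is now a bijection from feasible sets to free antichains, so there are $K$ free antichains.

Fix a partition into chains $C_1,\dots,C_w$ and an integer
$$H\ge\max\{w,\log K,2\}.$$
Sec. 5 explains how to find $H$.

Chain $C_j$ gives a *variable* $x_j$ with *values* $V_j=\{0,\dots,|C_j|\}$. Value $a$ stands for the first $a$ elements of $C_j$. Values of different variables are regarded as different objects. Values of $x_i$ and $x_j$, where $i\ne j$, are *compatible* if the union of the two prefixes is closed in $C_i\cup C_j$ and contains no prohibited pair. Two sets of values are *fully compatible* if every value of one is compatible with every value of the other.

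A *box* $S$ consists of a set $U$ of variables and a set $A_j\subseteq V_j$ of *allowed* values for each $j\in U$. Its *size* is $\sum_{j\in U}|A_j|$. A *solution* chooses pairwise compatible allowed values, one for each variable of $U$. For weights $y$ on the values, put
$$Z(S,y)=\sum_{x\text{ a solution of }S}\ \prod_{j\in U}y(x_j).$$
A box is *trimmed* if every allowed value is compatible with some allowed value of each other variable. We can trim a box by repeated deletions without losing solutions. Boxes with an empty $A_j$ are discarded.

**Lemma 2.**

*(a) Every solution of a box is the restriction of a feasible set. In particular, if $B_1,\dots,B_m$ are pairwise fully compatible sets of values of distinct variables, then $\prod_i|B_i|\le2^H$.*

*(b)* *In any box, the values of $A_i$ compatible with a given value of another variable form an interval of $A_i$. In a trimmed box, if $B$ is a nonempty interval of $A_j$, then the values of $A_i$ compatible with some value of $B$ form a nonempty interval.*

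*(c) Whether a box has a solution can be decided in polynomial time.*

*Proof.* (a) Take the closure of the union of the chosen prefixes. By compatibility it meets each chosen chain in exactly the chosen prefix. By normalization, a prohibited pair in it would give a prohibited pair among the top elements of the prefixes.

(b) For $a'\in V_i$, let

- $f(a')$ count the elements of $C_j$ that precede some element of the prefix $a'$;
- $f'(a')$ count those not preceded by any element of $C_i$ outside this prefix;
- $f''(a')$ count those that form no prohibited pair with an element of this prefix.

Then $a\in V_j$ is compatible with $a'$ iff $f(a')\le a\le\min\{f'(a'),f''(a')\}$. This is an interval, which proves the first claim by symmetry. It is nonempty because the closure of a prefix is feasible.

The three functions are monotone. Hence the values $a'$ whose interval meets a given interval of $V_j$ form an interval of $V_i$. Apply this to the convex hull $B^*$ of $B$ in $V_j$. If the interval of $a'\in A_i$ meets $B^*$, it also meets $B$. Indeed, by trimming it contains a value of $A_j$. Either that value is in $B$, or it lies outside $B^*$, in which case the interval contains an endpoint of $B$.

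(c) Use a Boolean variable for each statement "$x_j\ge a$". All conditions, including the exclusion of a value, are clauses of at most two literals. □

In particular, the solutions of the full box $(V_1,\dots,V_w)$ are exactly the feasible sets.

Two variables of a box are *adjacent* if they have incompatible allowed values. We first make the adjacency graph sparse.

**Lemma 3.** *Let $\ell\ge2$ be an integer. The solutions of a box of size at most $2^\ell H$ can be partitioned into the solutions of $2^{O(H/\ell)}$ trimmed boxes in which every variable has at most $\Delta=8\ell^4$ adjacent variables. The time is $2^{O(H/\ell)}(N+H+\ell)^{O(1)}$.*

*Proof.* Let $X_\ell$ be the set of all allowed values. We run rounds $i=\ell,\ell-1,\dots,1$. In round $i$, as long as some remaining value $a$ is incompatible with more than $2^i\ell^3$ remaining values of $X_i$, we branch. In the *negative* branch we delete $a$. In the *positive* branch we delete the other values of its variable and all values incompatible with $a$.

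At the end of round $i\ge2$, form $X_{i-1}$ from the $2^{i-2}$ smallest and the $2^{i-2}$ largest remaining values of $X_i$ in each variable. Put $X_0=\emptyset$, and trim after the last round.

We have $|X_i|\le2^iH$. A path therefore has at most $H/\ell^3$ positive branches per round, and at most $H/\ell^2$ in all. Its length is at most $2^\ell H$. By (1), there are at most $(e2^\ell\ell^2)^{H/\ell^2}=2^{O(H/\ell)}$ paths.

Suppose that in a final box $a$ is incompatible with a value $a'\in X_i\setminus X_{i-1}$ of $x_j$. By Lemma 2(b), $a$ is incompatible with all values on one side of $a'$. So at the end of round $i$ it was incompatible with at least $2^{i-2}$ values of $x_j$ in $X_i$. (For $i=1$, $a'$ itself suffices.) For given $a$ and $i$ this can happen for at most $4\ell^3$ variables. Hence each value conflicts with at most $4\ell^4$ variables.

By Lemma 2(b) again, a variable adjacent to $x_j$ conflicts with the smallest or the largest allowed value of $x_j$. The degree is thus at most $8\ell^4$. □

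## 4 Shrinking a Box

The goal of this section is to replace a box of size $2^\ell H$ by boxes of size $2^{2\ell/3}H$. Apart from a factor $2^{O(\ell)}$, the number of new boxes will be $2^{o(H)}$ as $\ell$ grows. We begin with two examples, which are not used in the proofs.

### 4.1 Easy Example

Take variables with values $0,\dots,M-1$ and constraints $x_i\le x_j$ along the edges of a directed acyclic graph of bounded degree. Cut each domain into $m$ equal blocks and choose one block per variable. A constraint remains undecided only if both of its variables choose the same block. For most choices, the problem therefore falls apart into small groups.

We can count the groups separately and multiply the answers. Their numbers of solutions multiply, while their running times only add. A large group is not expensive either, because the block of one member determines the blocks of the others.

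### 4.2 Harder Example

Order the dyadic subintervals of $[0,2^h)$ of length at least one by the relation "lies entirely to the left of". The $h+1$ lengths give $h+1$ chains. An antichain is a nested family, so there are $\Theta(4^h)$ closed subsets. Now take many copies of this POSET and add relations between them.

Three difficulties appear. First, $w$ can be proportional to $\log K$, so we cannot afford even one bit of branching per variable. Second, the chains have very different lengths, so equal blocks do not line up. Third, at every resolution some variables have only a few values left, and these can tie a group to the rest of the POSET.

Random cuts will handle the first difficulty, and suitable masses the second. For the third, we separate groups only when the separation is cheap compared with their number.

### 4.3 Atoms and Blocks

Let $\ell$ exceed a sufficiently large absolute constant. Fix a trimmed box $S^*$ of size at most $2^\ell H$ and degree at most $\Delta=8\ell^4$. All notions of this subsection refer to $S^*$, and they are not recomputed when values are later deleted. Put
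$$\rho=\lceil\ell^{0.3}\rceil,\quad r=2^\rho,\quad g=\rho+4,\quad q=\lceil\ell^{0.5}\rceil,\quad d=gq,\quad s=\ell^{0.9},\quad \tau=\lceil\ell/d\rceil .$$
Thus $d=\Theta(\ell^{0.8})$ and $\tau=\Theta(\ell^{0.2})$.

**Atoms.** Let a variable have allowed values $a_1<\dots<a_m$. For each $i\ge1$ with $(2i+1)r\le m$, choose independently and uniformly a position in $\{(2i-1)r+1,\dots,2ir\}$. Start a new *atom* at each chosen position. A variable is *short* if $m<r$; it then has a single atom. All atoms have at most $4r$ values, and the atoms of non-short variables have at least $r$.

If a new atom of $x_j$ starts at value $a$, the $a$th element of $C_j$ is called a *cut*. An element is a cut with probability at most $1/r$, independently for different chains. There are at most $2^H$ free antichains. So with probability at least $1-2^{-H}$,

$$\text{no free antichain consists of more than }2H/\rho\text{ cuts.} \tag{2}$$

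**Masses.** For each value $a$ and each variable adjacent to that of $a$, let $a$ *point to* the two ends of its compatible interval in that variable. A value has at most $2\Delta$ pointers. The following is immediate.

> (P) If $a$ does not point into an interval $B$ of another variable, then $a$ is compatible with all of $B$ or with none of $B$.

Define *masses* by the linear system
$$\mu(a)=1+\frac{\mu(\text{atom of }a)}{16r}+\frac1{8\Delta}\sum_{a'\text{ points to }a}\mu(a'),$$
where the mass of a set is the sum of the masses of its values. The matrix on the right is nonnegative, with column sums at most $1/4+1/4$. Hence there is a unique solution, it is positive, and it can be computed in polynomial time. It has these properties:

- (M1) Every value has mass at least 1, and the total mass is at most $2^{\ell+1}H$.
- (M2) Every value carries at least a $2^{-g}$ fraction of the mass of its atom.
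- (M3) The values pointing into a set $B$ have total mass at most $8\Delta\mu(B)$.

**Blocks.** Lay out the values of each variable, starting from 0, as consecutive half-open segments of lengths $\mu(a)$. Given $\theta>0$, *mark* each atom whose segment contains a multiple of $\theta$. The *$\theta$-blocks* are the marked atoms and the maximal runs of unmarked atoms. If $\theta'$ divides $\theta$, then the $\theta'$-blocks refine the $\theta$-blocks. An interval of values of mass $m$ meets at most $m/\theta+3$ marked atoms, and therefore

$$\text{it meets at most }2m/\theta+7\text{ blocks.} \tag{3}$$

A block is *light* if its mass is at most $\theta$, and *heavy* otherwise. An unmarked run is light, so every heavy block is an atom. A block is *big* if it has at least $2^{\ell/2}$ values. Big blocks are light, because $4r<2^{\ell/2}$.

Blocks of different variables *touch* if there are both a compatible pair and an incompatible pair of values between them.

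**Lemma 4.** *A light $\theta$-block touches at most $\Gamma=32\Delta^2$ other $\theta$-blocks.*

*Proof.* Let $B$ be light and fix an adjacent variable. Let $J$ be the set of its values compatible with some value of $B$, and $J'$ the set compatible with all of $B$. Both are intervals by Lemma 2(b).

By (P) and (M3), $J\setminus J'$ consists of at most two intervals of total mass at most $8\Delta\theta$. A block touching $B$ either meets $J\setminus J'$ or contains an endpoint of $J'$. By (3) there are at most $16\Delta+16$ such blocks. Now sum over the adjacent variables. □

**Classes.** An atom has *class* $i\bmod q$ if its mass lies in $(2^{gi},2^{g(i+1)}]$. Fix $c\in\{0,\dots,q-1\}$ and put
$$\theta_t=2^{gc+d(\tau-t)}\qquad(0\le t\le\tau).$$
Then $\theta_0\ge2^\ell$ and $\theta_\tau<2^d<2^{\ell/2}$. A heavy $\theta_t$-block is *medium* if its mass is at most $2^g\theta_t$. Every medium block has class $c$. By (M2), every value of a heavy block that is not medium has mass greater than $\theta_t$.

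### 4.4 Reduction Algorithm

For the fixed $c$, we build a tree of boxes with root $S^*$. Each variable of a node has one of three states.

- An *active* variable has a *cell* that contains its allowed values. At depth $t\ge1$ the cell is a light $\theta_t$-block.
- A *pinned* variable has all its allowed values in one atom.
- The allowed values of a *released* variable are fully compatible with the cells of all active variables.

At the root, the short variables are pinned. The others are active, with their whole domains as cells. A node with no active variable is a leaf.

Let $S$ be a non-leaf node at depth $t-1$, and let $x$ be one of its solutions. Consider the $\theta_t$-blocks containing the values $x_j$ of the active variables, and form the touching graph on the light ones.

- A *cluster* is a component of this graph that contains a big block.
- A *rim block* is a heavy block, among those considered, that touches a block of a cluster.
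- The *outline* of $x$ is the set $F$ of all cluster blocks and rim blocks.

A cluster is *anchored* if an allowed value of a variable already pinned in $S$ points into one of its blocks. Otherwise it is *loose*.

Two blocks that contain values of the same solution and do not touch are fully compatible. In particular, blocks of different clusters are fully compatible.

For an outline $F$, define a box $S_F$ by restricting $S$ as follows. Every variable with a block in $F$ is restricted to that block. It stays active, with this block as its cell, if the block is in a cluster. It becomes pinned if the block is a rim block. Every other active variable is restricted to the union of those of its $\theta_t$-blocks that are not big and are fully compatible with all cluster blocks, and it becomes released.

The solutions of $S_F$ are exactly the solutions of $S$ with outline $F$. Indeed, the last restriction says precisely that no further block of the solution is big or touches a cluster.

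**Algorithm** *Expand*

Input: A non-leaf node $S$ at depth $t-1$

1. List the outlines of the solutions of $S$. For each outline $F$, with $b$ loose clusters and $\nu$ rim blocks, do Steps 2 to 4.

2. Count the medium rim blocks in $F$ and in the outlines on the path from the root to $S$. If there are more than $H/q$ in total, skip $F$.

3. If $b\le1+\nu/s$, make $S_F$ a child of $S$.

4. Otherwise *detach* the loose clusters. For each rim variable, either fix it to one of its allowed values that points into a loose cluster, or restrict it to the allowed values that do not. For each combination of these choices, do:

    (a) For each rim variable fixed to a value, delete the values of the loose clusters that are incompatible with it.

    (b) From every other pinned variable, delete the values that are not fully compatible with all blocks of the loose clusters.

    (c) Split the box into $b+1$ boxes, one for each loose cluster and one for all remaining variables. Make them children of $S$.

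Given weights $y$, we evaluate the tree from the leaves. A leaf $S$ gets $Z(S,y)$, which is 1 if $S$ has no variables. An inner node gets the sum, over its outlines and combinations of choices, of the product of the numbers obtained by the corresponding children.

**Lemma 5.** *The tree has depth at most $\tau$, and its leaves have size at most $2^{\lfloor2\ell/3\rfloor}H$. There is a set $\mathcal X_c$ of solutions of $S^*$, independent of $y$, such that the root evaluates to the total weight of $\mathcal X_c$. This set contains every solution that has at most $H/q$ values in atoms of class $c$.*

*Proof.* By (M1), a light $\theta_\tau$-block has fewer than $2^{\ell/2}$ values. So no variable is active at depth $\tau$.

The cells of a node at depth $t-1$ have total mass at most $2H\theta_{t-1}$. By (3),

$$\text{they contain at most }11\cdot2^dH\text{ blocks at level }\theta_t. \tag{4}$$

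The variables released in one step thus retain at most $11\cdot2^{d+\ell/2}H$ values. A leaf has size at most
$$(11\tau2^{d+\ell/2}+4r)H\le2^{\lfloor2\ell/3\rfloor}H.$$

The outlines partition the solutions of $S$, and the choices in Step 4 refine this partition. Step 4(a) loses no solution. No value of a variable treated in Step 4(b) points into a loose cluster. For variables pinned earlier, this is the definition of "loose". By (P), each value deleted in Step 4(b) is therefore incompatible with an entire cell, so this step loses no solution either.

After Steps 4(a) and 4(b), the variables of a loose cluster have no conflict with pinned variables. They have none with released variables or other clusters by construction. Hence the solution set is the product of the $b+1$ solution sets in Step 4(c).

Only Step 2 discards solutions. A variable becomes pinned at most once on a path, and medium blocks have class $c$. So a discarded solution has more than $H/q$ values in atoms of class $c$. □

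### 4.5 Size of the Tree

An outline may have almost $H$ blocks. The next lemma describes it with far fewer than $H$ bits.

**Lemma 6.** *In time $2^{O(\ell+H\log\ell/\rho+dH/\ell)}(N+H)^{O(1)}$, we can either find a violation of (2) or carry out Step 1. In the latter case, the number of outlines with $b$ loose clusters is $2^{O(H\log\ell/\rho+db)}$.*

*Proof.* Let $F$ be the outline of a solution $x$. Taking one big block from each cluster and applying Lemma 2(a), we see that there are at most $2H/\ell$ clusters. We describe $F$ in three parts.

*(i) One seed block in each cluster.* For an anchored cluster, take a block into which a pinned value points. There are at most $8r\Delta H$ such blocks. By (1), the anchored seeds have $2^{O(H\rho/\ell)}$ possibilities. For a loose cluster, take any block. By (4), the loose seeds have at most
$$(11\cdot2^d)^b(eH/b)^b\le2^{O(db+H\log\ell/\ell)}$$
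possibilities, and only one if $b=0$.

*(ii) A maximal set $L$ of pairwise non-touching cluster blocks that contains the seeds.* Each block of an active variable has at least $r$ values, so $|L|\le H/\rho$ by Lemma 2(a).

Call two light blocks *near* if they are joined by a path of at most three edges in the touching graph of all light $\theta_t$-blocks. By Lemma 4, a block is near at most $3\Gamma^3$ others. Every cluster block is in $L$ or touches a block of $L$. Hence the part of $L$ in any one cluster is connected under nearness.

Explore $L$ from the seeds. For each block found, write one bit for each near block, saying whether it is a new member of $L$. This gives at most $3\Gamma^3H/\rho$ bits, of which at most $H/\rho$ are ones. By (1), $L$ has $2^{O(H\log\ell/\rho)}$ possibilities once the seeds are given.

*(iii) The position of $x$ around $L$.* Let $\mathcal B$ be the set of blocks of active variables that can be reached from $L$ by at most two touchings, through a light intermediate block. Then $F\subseteq\mathcal B$ and $|\mathcal B|\le3\Gamma^2H$. Let $Q$ be the set of cuts that bound blocks of $\mathcal B$, so $|Q|\le6\Gamma^2H$.

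Extend $x$ to a feasible set $D$. The set $D\cap Q$ determines which blocks of $\mathcal B$ contain values of $x$. Applying the definition of an outline to those blocks gives $F$. In turn, $D\cap Q$ is determined by its maximal elements, which form a free antichain.

We list the free antichains in $Q$ by backtracking, and stop if one violates (2). Otherwise, by (1), there are $2^{O(H\log\ell/\rho)}$ of them.

Multiplying the three bounds gives the claimed number, since $\rho/\ell=O(1/\rho)$. To carry out Step 1, we run through all descriptions with at most $2H/\ell$ seeds. For each we compute the resulting set $F$, and keep it if $S_F$ has a solution, using Lemma 2(c). Such a solution has outline $F$. Finally we remove duplicates. □

If a violation of (2) is found, we redraw the cuts and restart the work on $S^*$. The expected number of attempts is at most two. The following bound also applies to the part of a tree built before a restart.

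**Lemma 7.** *The tree has $2^{O(\ell+H\ell^{-0.1}\log\ell)}$ nodes.*

*Proof.* Consider a path from the root. Let its $t$th outline have $b_t$ loose clusters and $\nu_t$ rim blocks, of which $m_t$ are medium. Let $E$ be the set of steps that detach. A variable becomes pinned at most once, and Step 2 limits the medium blocks. Hence
$$\sum_t\nu_t\le H,\qquad \sum_t m_t\le H/q .$$

For each $t\in E$, choose $b_t-1$ loose clusters that the path does not enter, and one big block in each. A block chosen at a later step lies inside a block of another cluster of step $t$. So all the chosen blocks belong to distinct variables and are pairwise fully compatible. Lemma 2(a) gives
$$\sum_{t\in E}(b_t-1)\le2H/\ell .$$
We have $b_t\le1+\nu_t/s$ for $t\notin E$, and $\nu_t<s(b_t-1)$ for $t\in E$. Therefore
$$\sum_t b_t\le\tau+\frac Hs+\frac{2H}\ell,\qquad \sum_{t\in E}\nu_t\le\frac{2sH}{\ell}. \tag{5}$$

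In Step 4, a medium rim variable has at most $4r+1$ choices. Every value of another rim variable has mass greater than $\theta_t$. By (M3), at most $8\Delta$ such values point into any one light block. The variable has at most $\Delta$ neighbours, each with at most one block in $F$, so it has at most $8\Delta^2+1$ choices. Each combination of choices produces at most $H+1$ children.

There are $(H+1)^{O(\tau)}$ sequences $(b_t,\nu_t,m_t)_t$. Summing over them and using Lemma 6 and (5), the logarithm of the number of nodes is
$$O\!\left(\tau\log(H+1)+\frac{\tau H\log\ell}{\rho}+d\Big(\tau+\frac Hs+\frac H\ell\Big)+\frac{sH\log\ell}{\ell}+\frac{\rho H}{q}\right).$$
Here $d\tau=O(\ell)$, and each of $\tau/\rho$, $d/s$, $d/\ell$, $s/\ell$ and $\rho/q$ is $O(\ell^{-0.1})$. For the first term, use $\tau=O(\sqrt\ell)$ and the weighted AM–GM inequality:
$$\sqrt\ell\,\log(H+1)=O\big(\ell^{2/3}(H/\sqrt\ell)^{1/3}\big)=O(\ell+H/\sqrt\ell). \tag{6}$$
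This proves the lemma. □

It remains to recover the solutions discarded in Step 2.

**Theorem 8.** *Let $\ell$ exceed a sufficiently large constant, let $p>H+1$ be a prime, and let $S$ be a box of size at most $2^\ell H$ with weights $y$ in $\mathbb F_p$. Then $Z(S,y)$ can be computed from*
$$2^{O(\ell+H\ell^{-1/11})}$$
*numbers $Z(S',y')$, where each $S'$ is a box of size at most $2^{\lfloor2\ell/3\rfloor}H$ with weights in $\mathbb F_p$. The result is always correct. The expected time is the displayed bound times $(N+H+\log p)^{O(1)}$.*

*Proof.* By Lemma 3 it suffices to treat a box $S^*$ as in Sec. 4.3. Build the tree for each $c\in\{0,\dots,q-1\}$, using the same atoms and masses.

The *profile* of a solution is $(n_0,\dots,n_{q-1})$, where $n_i$ counts its values in atoms of class $i$. Since $\sum_i n_i\le H$, we can assign each profile to the least $c$ with $n_c\le H/q$.

Multiply the weight of every value in an atom of class $i$ by an indeterminate $z_i$. The root of tree $c$ then evaluates to a polynomial of degree at most $H$ in each $z_i$. By Lemma 5, if a profile is assigned to $c$, the coefficient of $\prod_i z_i^{n_i}$ in this polynomial is the total weight of all solutions with that profile. The sum of these coefficients, over all $c$ and all profiles assigned to $c$, is $Z(S^*,y)$.

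We obtain the coefficients by interpolation on the grid $\{1,\dots,H+1\}^q$. By (6), the grid has $2^{O(\ell+H/\sqrt\ell)}$ points. Lemmas 5 to 7 now give the bounds. □

## 5 Simulating Roommate by Marriage

### 5.1 The Sparsification Theorem

**Theorem 9.** *For every $\varepsilon>0$ there is a randomized algorithm with the following properties. Its input is a constrained POSET with $N$ elements, width $w$ and $K$ feasible sets, together with integer element costs of absolute value at most $W\ge1$. It has an oracle for counting the solutions of 3-CNF formulas, and it queries only formulas with $O_\varepsilon(1+w+\log K)$ variables and clauses. It always returns the exact number of feasible sets of each total cost. Its expected running time is*
$$O_\varepsilon\big((2^wK)^{\varepsilon}(NW)^{O(1)}\big).$$
*Given Fact A, the same bound holds without the oracle.*

*Proof.* Suppose first that we know an $H$ as in Sec. 3 with $H=O(1+w+\log K)$.

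*Weights modulo a small prime.* Let $p$ be a prime with $H+1<p\le H^{O(1)}$, and give the full box weights in $\mathbb F_p$. Its size is at most $2N$. Let $\ell_0$ be a large constant. Start with $\ell=\lceil\log(2N)\rceil$. While $\ell\ge\ell_0$, apply Theorem 8 to all current boxes and replace $\ell$ by $\lfloor2\ell/3\rfloor$. Finally apply Lemma 3 with $\ell_0$.

The successive values of $\ell$ decrease geometrically. So $\sum\ell=O(\log(2N))$ and $\sum\ell^{-1/11}=O(\ell_0^{-1/11})$. The number of final boxes and the expected time are therefore at most
$$2^{O(H\ell_0^{-1/11})}N^{O(1)}.$$
For a large enough $\ell_0=\ell_0(\varepsilon)$, this is within the stated bound. Each final box has size $O_\varepsilon(H)$ and degree $O_\varepsilon(1)$.

*A final box.* Delete the values of weight zero. Write each remaining weight as $\gamma^{e(a)}$, where $\gamma$ generates $\mathbb F_p^*$ and $0\le e(a)<p$. It suffices to count, for each integer $e\le Hp$, the solutions with $\sum_je(x_j)=e$.

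We test this condition by a Boolean circuit with one input bit per value. Prefix ORs check that exactly one value of each variable is chosen. They also let us test membership in an interval with $O(1)$ gates. By Lemma 2(b) and the degree bound, all compatibility conditions need only $O_\varepsilon(H)$ gates.

To compute the sum, write each $e(a)$ in base $\lceil\sqrt H\rceil$, using $O(1)$ digits. For each digit position and each possible digit, count the chosen values that have this digit there. Counting the ones among $m$ bits takes $O(m)$ gates, so all these counters together take $O_\varepsilon(H)$ gates. Combining the resulting $O(\sqrt H)$ numbers takes $O_\varepsilon(\sqrt H\log^2H)=O_\varepsilon(H)$ more.

Introducing one variable per gate turns the circuit into a 3-CNF formula of size $O_\varepsilon(H)$ with the same number of solutions.

*Integer weights.* If the value weights are positive integers at most $2^{O(H)}$, then $Z\le2^{O(H^2)}$. Compute $Z$ modulo the first $O(H^2)$ primes above $H+1$ and apply the Chinese remainder theorem. In particular this gives $K$.

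*Costs.* If $NW>2^H$, list all feasible sets in time $(NW)^{O(1)}$. Otherwise, take the first $H+1$ primes $p'$ above $2NW+1$; they are at most $2^{O(H)}$. For $z=1,\dots,2NW+1$, give a value whose prefix has cost $\kappa$ the integer weight $z^\kappa\bmod p'$. The preceding paragraph then gives
$$\sum_{D\text{ feasible}}z^{\operatorname{cost}(D)}\pmod{p'}.$$
Interpolation in $z$, followed by the Chinese remainder theorem, recovers all the coefficients.

*Finding $H$.* Order the elements by a linear extension, and let $K_i$ count the feasible sets within the first $i$ elements. Then $K_0=1$ and $K_{i-1}\le K_i\le2K_{i-1}$. Compute $K_1,\dots,K_N$ in turn, using $H=w+\lceil\log K_{i-1}\rceil+2$ at step $i$.

*Removing the oracle.* The formulas have size at most $\kappa_\varepsilon(1+w+\log K)$ for a constant $\kappa_\varepsilon$. Apply Fact A with $\delta=\varepsilon/\kappa_\varepsilon$, and rescale $\varepsilon$. □

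If the algorithm of Fact A is supplied only with bounded error, the oracle-free conclusions here and below hold with bounded error.

### 5.2 Marriage

Without prohibited pairs, all subsets of an antichain are free, so $2^w\le K$. Theorem 9 thus gives, unconditionally, a reduction in expected time $K^\varepsilon(NW)^{O(1)}$ to formulas of size $O_\varepsilon(1+\log K)$.

For any constrained POSET, counting also lets us number the feasible sets. Take a minimal element $u$ of the normalized POSET. To exclude $u$, delete it and its successors. To include $u$, delete it and the elements that form a prohibited pair with it. Neither operation increases the width or the number of feasible sets. So $O(N)$ counting calls find the rank of a given feasible set, or the feasible set of a given rank.

**Corollary 10.** *Assume Fact A and fix $\varepsilon>0$. For a marriage instance with $K$ stable matchings, each of the following can be done exactly in expected time $O_\varepsilon(K^\varepsilon n^{O(1)})$:*

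*(a) counting the stable matchings and sampling one uniformly;*

*(b) counting the stable matchings of each cost, and finding one of a prescribed cost if there is one, for integer costs of absolute value $n^{O(1)}$;*

*(c) finding a sex-equal or a balanced stable matching, that is, one that minimizes the absolute difference or the maximum of the men's and the women's rank sums.*

*Proof.* Parts (a) and (b) follow from Theorem 9 and the branching above. For (c), use as cost $n^2+1$ times the men's rank sum plus the women's rank sum. This number determines both sums. □

The same proof counts the antichains of any POSET, and by [21] the minimum $s$–$t$ cuts of any network, in time $K^\varepsilon$ times a polynomial.

Something like Fact A is necessary here. The independent sets of a bipartite graph on $m$ vertices are the antichains of a POSET, and there are at most $2^m$ of them. Counting them in time $2^{o(m)}$ refutes #ETH [4]. So, up to the use of randomness, counting stable marriages in time $K^\varepsilon n^{O(1)}$ for every $\varepsilon$ is equivalent to the failure of #ETH.

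### 5.3 Roommate

**Corollary 11.** *Assume Fact A and fix $\varepsilon>0$. Let $I$ be a solvable roommate instance with $K$ stable matchings, and let $w$ be the width of its halved rotation POSET. One can construct a marriage instance $I'$ of size $n^{O(1)}$ and a one-to-one correspondence between the stable matchings of $I$ and $I'$. The construction, and each evaluation of the correspondence in either direction, take expected time*
$$O_\varepsilon\big((2^wK)^\varepsilon n^{O(1)}\big).$$
*The same bound holds for counting the stable matchings of $I$, sampling one uniformly, and finding one of minimum cost for integer costs of absolute value $n^{O(1)}$. In particular, for every $\varepsilon>0$ all these tasks can be done in expected time $O_\varepsilon(K(\widehat I)^\varepsilon n^{O(1)})$, and in expected time $O_\varepsilon(2^{\varepsilon n})$.*

*Proof.* By Lemma 1, Theorem 9 and the branching in Sec. 5.2, we can count by cost, and compute a numbering of the stable matchings of $I$ and its inverse.

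The empty POSET has one closed subset. Adding an isolated element doubles the number of closed subsets, and adding a new top element increases it by one. Following the binary expansion of $K$, we obtain a POSET with $O(\log K)$ elements and exactly $K$ closed subsets. This construction also gives a numbering of them that is computable in polynomial time in both directions.

Realize this POSET as the rotation POSET of $I'$, and pair the matchings that have equal numbers. The last sentence of the corollary follows from $2^wK\le K(\widehat I)^2\le2^{O(n)}$ by rescaling $\varepsilon$. □

We now show that the factor $2^w$ is unlikely to be removable, even with the help of marriage instances.

**Theorem 12.** *Suppose there is a constant $c$ such that, for every $\varepsilon>0$, some algorithm counts the $K$ stable matchings of any solvable roommate instance in time $O(K^\varepsilon n^c)$. Then there is a constant $c'$ such that, for every $k$, $k$-Clique on $m$-vertex graphs has a randomized $O_k(m^{c'})$-time algorithm.*

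*Given Fact A, the conclusion holds even if the roommate algorithm may adaptively ask for the numbers of stable matchings of marriage instances that have at most $(Kn)^{C}$ of them. The constant $C$ may depend on $\varepsilon$.*

*Proof.* We use the standard encoding of independent sets by roommates (cf. [11, 6]). For each vertex $v$ of a graph $G$, take four persons whose lists begin as follows:
$$
\begin{array}{ll}
\alpha_v:\ \beta_v,\ (\alpha_u:uv\in E(G)),\ \delta_v\qquad & \beta_v:\ \gamma_v,\ \alpha_v\\
\gamma_v:\ \delta_v,\ \beta_v & \delta_v:\ \alpha_v,\ \gamma_v .
\end{array}
$$
Complete the lists arbitrarily.

Each of $\beta_v,\gamma_v,\delta_v$ is the first choice of its own second choice, so it gets one of its first two choices in every stable matching. The four persons are thus paired either as $\{\alpha_v\beta_v,\gamma_v\delta_v\}$ or as $\{\alpha_v\delta_v,\beta_v\gamma_v\}$. The only possible blocking pairs are $\alpha_u\alpha_v$ with $uv\in E(G)$. Such a pair blocks exactly when both vertices use the second pairing. Hence stable matchings correspond one-to-one to independent sets.

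Now let an $m$-vertex graph $G_0$ be given. Let $G$ have $k$ copies of its vertex set. Two vertices of $G$ are non-adjacent iff they lie in different copies and represent adjacent vertices of $G_0$. Then $G$ has at most $(m+1)^k$ independent sets, and $G_0$ has a $k$-clique iff one of them meets all $k$ copies.

By inclusion–exclusion over the copies, we can decide this from the counts of $2^k$ roommate instances, each with $n\le4km$ and $K\le(m+1)^k$. With $\varepsilon=1/k$, the total time is $O_k(m^{c+1})$.

In the version with queries, there are $O_k(m^{c+1})$ queries, each of size $O_k(m^{c+1})$ and with $O_k(m^{(k+1)C})$ stable matchings. Answer them by Corollary 10 with exponent $1/((k+1)C)$. The total time is $O_k(m^{O(c+1)})$, and this exponent does not depend on $k$. □

## 6 Final Remarks

For exact counting, the extra cost of roommates over marriage is bounded in terms of the width of the halved POSET, whatever the number of prohibited pairs. If $w=O(\log K)$, a roommate instance obeys the same bound as a marriage instance. The hard instances of Theorem 12 must therefore have $w$ much larger than $\log K$.

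Our algorithms are of theoretical interest only, since $2^{\ell_0}$ grows exponentially with a power of $1/\varepsilon$. The correspondence of Corollary 11 goes through a numbering, and it does not preserve costs or any order on the matchings.

Two questions remain. The reduction uses randomness only to obtain (2), and we do not know how to find such cuts deterministically. We also do not know whether $K$ can be removed from Theorem 9, leaving time $2^{\varepsilon w}N^{O(1)}$. Through the order polynomial, that would imply subexponential counting of linear extensions, which Tandon [22] recently obtained by other means.
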